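# Limits of Algorithmic Learning for Steganography: Nearly Tight Sample Bounds for Mixtures of Two Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst, Liśkiewicz and Reischuk learn $k$-term DNF formulas from $q$-bounded positive samples, but their stegosystem requires uniform distributions. We show that it has no secure high-rate extension to $q$-bounded channels, even to ones that are easy to learn. For constants $q>1$ and $w\ge3$, let each document come from a $q$-bounded mixture of the uniform distribution on $n$ bits and the uniform distribution on a monomial of length at most $w$. The mixture is unknown and may depend on the history. Such a mixture is properly learnable to constant accuracy from $O(\log n)$ samples. Yet a secure and reliable stegosystem drawing $N\le\mathrm{poly}(n)$ samples per document hides only $O(\log n+N\log^2n/n^{w-2})$ bits per document. This bound is unconditional, and its warden runs in polynomial time without prior knowledge of the channel. Given pseudorandom functions, the bound is tight up to logarithmic factors.

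## 1 Introduction

A steganographer, Alice, has to turn a secret message into documents that look like the ordinary traffic on a channel. Her opponent, Warden, tries to tell the two apart. If Alice knows nothing about the channel, she can draw samples until one of them happens to encode the next piece of her message. With $N$ samples per document, this *rejection sampling* hides about $\log N$ bits per document [6,9].

Algorithmic learning promises much higher rates. Alice first learns the channel and then generates new documents from her hypothesis [12]. Ernst, Liśkiewicz and Reischuk [7] carried out this program for $k$-term DNF formulas with fixed $k$ (see also [11]). Their learner works for all *$q$-bounded* distributions, in which two satisfying assignments differ in probability by a factor of at most $q$. Their stegosystem needs $q=1$. They explain the difference by observing that the individual probabilities of a $q$-bounded distribution can in general be neither learned nor described efficiently. They suggest that Warden's knowledge should then be limited as well.

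This raises a natural question. Does the stegosystem extend to $q>1$ if the probabilities have a short description, are easy to learn, and are unknown to Warden? We show that it does not, and we determine the cost of a hidden bit up to logarithmic factors.

**Samples versus Rate: Known Results.** Dedić, Itkis, Reyzin and Russell [6] proved that hiding $b$ bits per document on arbitrary channels takes $\Omega(2^b)$ samples per document. Their hard channels are uniform on random or pseudorandom sets, which Alice cannot learn, and their warden tests membership in these sets. That argument gives nothing for learnable channels or for channels with known support.

Generating new data from samples has also been studied as sample amplification [1] and under privacy constraints [14]. Closest to our setting, Bi et al. [3] bound the bias of a generator that is forbidden to copy, for distributions on nearly equally likely cells. They relate the bias, to first order, to the number of samples in the output's cell. Our Lemma 1 is a first-order relation of this kind, based on the classical identity behind the Cramér–Rao bound. It is known in estimation theory that sparsity need not help an *unbiased* procedure [2].

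**Our Contribution.** We consider $q$-bounded mixtures of two monomials, one empty and one of length at most $w$, for constants $q>1$ and $w\ge3$. Their support is the whole cube, so they define $q$-bounded $k$-term DNF channels for every $k$. They can be learned by estimating the mean of each bit. For stegosystems in the model of [7], with polynomial message length and $N\le\mathrm{poly}(n)$ samples per document, we prove the following.

1. A secure and reliable system hides $O(\log n+N\log^2n/n^{w-2})$ bits per document, and a linear rate requires $N=\Omega(n^{w-1})$. For $N\le n^{w-2}/\log^2n$ the rate is at most $\log(N+1)+O(1)$, as if nothing were known about the channel. If the length of the monomial is unrestricted, this holds for every polynomial $N$ (Theorem 2, Corollary 1). The hard channels depend on the history and are $(1+2/n^2)$-bounded.
2. Given pseudorandom functions, $O(n^{w-2}\log^2n)$ samples per hidden bit suffice for long messages, in polynomial time (Theorem 3).
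3. Hiding $\Theta(n)$ bits in a single document, with insecurity $\varepsilon\ge2^{-n}$ against one challenge query, takes $\min\{\varepsilon^{-2},n^{w-1}\}$ samples, up to factors polynomial in $\log(n/\varepsilon)$ (Theorem 4). This lower bound holds for memoryless channels.

The main step is an entropy bound. Security forces the output to have a large correlation of order $w$ with the samples. This correlation is a variant of the energy of a Hopfield network of order $w$, whose storage capacity is known to be of order $n^{w-1}$ [10,13]. We show that well below this capacity the output can have little more entropy than the choice of one sample provides. Table 1 compares the resulting bounds.

**Table 1.** Samples per document for hiding $b$ bits per document securely, for long messages and $\log^2n\le b\le n/\log^2 n$. The upper bound in the second row uses pseudorandom functions.

| Distribution of a document | Learning to constant accuracy | Steganography |
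|---|---|---|
| uniform on a $k$-term DNF with large support, $k$ fixed | polynomial [7] | polynomial [7] |
| $q$-bounded mixture, length $\le w$ | $O(\log n)$ | $\tilde\Theta(b\,n^{w-2})$ (Corollary 1, Theorem 3) |
| $q$-bounded mixture, any length | $O(\log n)$ | superpolynomial (Corollary 1) |
| arbitrary, high min-entropy | exponential | $\Theta(2^b)$ [6] |

## 2 Preliminaries

Documents are elements of $\mathcal X=\{-1,1\}^n$, and $U$ is the uniform distribution on $\mathcal X$. We write $xy$ for the coordinatewise product and $|e|$ for the number of entries $-1$ in $e$. The function $\log$ and the entropy $H$ are to base 2. The distance of distributions is total variation distance. A distribution is *$q$-bounded* if the ratio of any two nonzero probabilities is at most $q$.

For a satisfiable monomial $M$, let $U_M$ be uniform on its satisfying assignments, and put
$$D_{M,\alpha}:=(1-\alpha)U+\alpha U_M .$$
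If $M$ has $w$ literals and $\alpha<1$, this distribution is $(1+2^w\alpha/(1-\alpha))$-bounded. We use two classes:

- $\mathcal M_{w,q}$ consists of the $q$-bounded distributions $D_{M,\alpha}$ with $\alpha<1$ and $M$ of length at most $w$.
- $\mathcal J_{w,q}\supseteq\mathcal M_{w,q}$ consists of the $q$-bounded distributions $D$ with support $\mathcal X$ for which $D(x)$ depends on at most $w$ coordinates.

Throughout, $w\ge3$, $q>1$ and $c\ge1$ are constants, and $n$ is sufficiently large in terms of all constants.

**Proposition 1.** *For monomials of any length, $D_{M,\alpha}$ can be learned to distance $\varepsilon$ with probability $1-\delta$ from $O(\varepsilon^{-2}\log(n/\delta))$ samples, in time linear in their total size. On success the hypothesis is $U$ or has the form $D_{M,\alpha'}$.*

*Proof.* If $M$ is empty, take $\alpha=0$. A variable of $M$ has mean $\pm\alpha$, according to the sign of its literal, and every other variable has mean 0. Estimate all means within $\varepsilon/5$, and let $\alpha'$ be the largest absolute value of an estimate. If $\alpha'\le4\varepsilon/5$, then $\alpha\le\varepsilon$, and we output $U$. Otherwise $\alpha>3\varepsilon/5$. The estimates of absolute value above $2\varepsilon/5$ then identify $M$, and $|\alpha'-\alpha|\le\varepsilon/5$. □

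Besides the inequalities of Hoeffding and Fano we use three standard facts.

- *A. A. Markov's inequality* [4]. If a polynomial of degree at most $m$ is bounded in absolute value by $B$ on $[0,a]$, then its derivative is bounded there by $2m^2B/a$.
- *Ville's inequality.* A nonnegative supermartingale starting at 1 reaches the value $z$ with probability at most $1/z$.
- *The matrix Chernoff bound* [15]. Let $V$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, with $\mathbb EV\succeq\mu I$. Then $V\succeq(\mu/2)I$ except with probability $d\,e^{-\mu/(8B)}$.

## 3 Generating Documents from Samples

We first study the production of a single document.

**Definition 1.** *A* generator *with budget $Q\ge1$ is a randomized algorithm, with no time bound, that is given independent samples $X=(x_1,\dots,x_Q)$ of a distribution. It reads them in order, stops adaptively after $\tau\le Q$ of them, and outputs $y\in\mathcal X$. Its* cost *$N:=\mathbb E\tau$ and its* fresh entropy *$H(y\mid X)$ are both measured on samples from $U$.*

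A generator that copies a random sample always has the correct output distribution, but its fresh entropy is at most $\log Q$. We ask how much more a nearly correct generator can achieve.

**Bias and Correlation.** Fix disjoint blocks $B_1,\dots,B_w$ of $n':=\lfloor n/w\rfloor$ coordinates each. Note that $wn'\le n\le2wn'$. For $z\in\mathcal X$ let $\rho_j(z)$ be the average of the entries of $z$ in $B_j$, and define
$$g(z):=\prod_{j=1}^w\rho_j(z),\qquad r(z):=\Big(\frac1w\sum_{j=1}^w\rho_j(z)^2\Big)^{1/2}.$$
The inequality of arithmetic and geometric means gives
$$|g(z)|\le r(z)^w\le r(z)^3. \tag{1}$$

A monomial $M$ is *transversal* if it consists of one condition $x_{a_j}=s_j$, with $a_j\in B_j$, for each block. There are $(2n')^w\le n^w$ such monomials. The parity $\chi_M(x):=\prod_js_jx_{a_j}$ has mean $\alpha$ under $D_{M,\alpha}$.

**Definition 2.** *For a generator run on $D_{M,\alpha}$, let $\mathrm{bias}(M,\alpha):=\mathbb E\chi_M(y)-\alpha$. For a generator run on $U$, let*
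$$F:=\sum_{i\le\tau}g(x_iy),\qquad\Gamma:=\max\{0,\,1-\mathbb EF\}.$$
*Finally, put $\alpha_*:=1/(2^wQn^2)$ and $\varepsilon_*:=\alpha_*/n^2$.*

**Lemma 1.** *(a) If $|\mathrm{bias}(M,\alpha_*)|\le\varepsilon_*$ for all transversal $M$, then $\Gamma\le2/n^2$.*

*(b) Let $0<\varepsilon\le1/2$ and $0<\alpha_0\le\frac12(2^wQ)^{-1/2}$. If $|\mathrm{bias}(M,\alpha)|\le\varepsilon$ for all transversal $M$ and all $\alpha\in[0,\alpha_0]$, then $\Gamma\le4\lceil\log(1/\varepsilon)\rceil^2\varepsilon/\alpha_0$.*

*Proof.* The density of $D_{M,\alpha}$ with respect to $U$ is $1+\alpha f_M$, where
$$f_M(x)=\prod_j(1+s_jx_{a_j})-1 .$$
Under $U$ the function $f_M$ has mean 0 and second moment $2^w-1$. Let $P(\alpha)$ be the average of $\mathrm{bias}(M,\alpha)$ over all transversal $M$. Taking expectations over $M$ and over a run on $U$, we have
$$P(\alpha)+\alpha=\mathbb E\Big[\chi_M(y)\prod_{i\le Q}\big(1+\alpha f_M(x_i)\big)\Big]=:\sum_{j=0}^Qp_j\alpha^j .$$

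Averaging over the signs $s_j$ gives $p_0=0$. Averaging over signs and positions gives $\mathbb E_M[\chi_M(y)f_M(x)]=g(xy)$, so $p_1=\sum_{i\le Q}\mathbb E\,g(x_iy)$. Conditioned on $\tau<i$, the sample $x_i$ is uniform and independent of $y$, and it contributes 0. Hence $p_1=\mathbb EF$.

For fixed $M$, the products $\prod_{i\in I}f_M(x_i)$ are orthogonal for distinct sets $I$. Suppose $v:=2^wQ\alpha^2\le1$. By Cauchy–Schwarz, for every $m\ge1$,
$$\Big|\sum_{j>m}p_j\alpha^j\Big|\le\Big(\sum_{j>m}\frac{v^j}{j!}\Big)^{1/2}\le v^{(m+1)/2}.$$

For (a), take $m=1$ and $\alpha=\alpha_*$. Then $v=\varepsilon_*$, and so $\alpha_*|p_1-1|\le2\varepsilon_*$.

For (b), take $m=\lceil\log(1/\varepsilon)\rceil$. Since $v\le1/4$, the truncation of $P$ to degree $m$ is bounded by $2\varepsilon$ on $[0,\alpha_0]$. Its derivative at 0 is $p_1-1$, and A. A. Markov's inequality gives the claim. □

**Bounding the Fresh Entropy.** The next theorem says that a generator with small $\Gamma$ has little fresh entropy unless it reads many samples.

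**Theorem 1.** *There is a constant $c_w$ such that for every generator with budget $Q\le n^c$ and cost $N$, and every $L\in[1,\ln n]$,*
$$H(y\mid X)\le\Lambda_L(N)+3nL\,\Gamma,$$
*where*
$$\Lambda_L(N):=\log(N+1)+c_w\Big(1+ne^{-L}+\frac{L^2N}{n^{w-2}}\Big).$$

For the proof, put
$$\lambda:=2nL,\qquad\beta:=\frac1{32L},\qquad\psi:=\lambda^2(3/n')^w\le\frac{4(6w)^wL^2}{n^{w-2}}.$$
Let $\hat g(z):=g(z)$ if $r(z)\le\beta$, and $\hat g(z):=0$ otherwise. Let $\mathcal B$ be the set of vectors in $\mathcal X$ that are constant on each block, so that $|\mathcal B|\le4^w$. Call $X$ *spread* if $|\rho_j(x_ix_{i'})|\le\iota:=\beta^4/10$ for all $j$ and all $i\ne i'$.

We treat the samples strongly correlated with $y$ first. Together they contribute at most 1 to $F$, with a loss proportional to the distance of $y$ from a sample, up to block signs.

**Lemma 2.** *Let $X$ be spread, $1\le\tau\le Q$ and $y\in\mathcal X$. Then $y=\sigma ex_i$ for some $i\le\tau$, $\sigma\in\mathcal B$ and $e\in\mathcal X$ with*
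$$\sum_{i'\le\tau}g(x_{i'}y)\le1-\frac{|e|}{2n}+\sum_{i'\le\tau,\ i'\ne i}\hat g(x_{i'}y).$$

*Proof.* Write $r_{i'}:=r(x_{i'}y)$. Choose $i\le\tau$ with $r_i$ maximal and put $\Delta:=1-r_i^2$. Let $\sigma$ be a majority value of $x_iy$ on each block, and let it equal $x_iy$ outside the blocks. Then $e:=\sigma x_iy$ satisfies
$$|e|=\frac{n'}2\sum_j\big(1-|\rho_j(x_iy)|\big)\le\frac{n'}2\sum_j\big(1-\rho_j(x_iy)^2\big)\le\frac{n\Delta}2 .$$
Let $I:=\{i\}\cup\{i'\le\tau:r_{i'}>\beta\}$ and $s:=|I|$. By (1), it suffices to show $\sum_{i'\in I}r_{i'}^3\le1-\Delta/4$. This is clear for $s=1$.

Let $s\ge2$, so that $r_{i'}>\beta$ for all $i'\in I$. Restrict the samples indexed by $I$ to one block and normalize them. Their Gram matrix has norm at most $1+s\iota$. Therefore $\sum_{i'\in I}\rho_j(x_{i'}y)^2\le1+s\iota$ for each $j$, and averaging over $j$ gives
$$\sum_{i'\in I}r_{i'}^2\le1+s\iota .$$
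In particular $s\beta^2\le1+s\iota$, which implies $s\le2/\beta^2$ and $s\iota\le\beta^2/5$. Also $r_i^2+\beta^2\le1+s\iota$, so $\Delta\ge4\beta^2/5\ge4s\iota$. Hence
$$\sum_{i'\in I}r_{i'}^3\le r_i(1+s\iota)\le(1-\Delta/2)(1+\Delta/4)\le1-\Delta/4 .\qquad□$$

The weakly correlated samples are controlled by an exponential moment.

**Lemma 3.** *For uniform $z$ we have $\mathbb E\exp(2\lambda\hat g(z))\le\exp(2\psi)$.*

*Proof.* Put $Z_j:=\sqrt{n'}\rho_j(z)$. By (1),
$$2\lambda|\hat g(z)|\le2\lambda\beta\,r(z)^2=\frac{n\,r(z)^2}8\le\frac14\sum_jZ_j^2 .$$
Negating one block of $z$ changes the sign of $\hat g(z)$, so this variable is symmetric. Using $\cosh u\le1+\frac12u^2e^{|u|}$ and the independence of the $Z_j$, we get
$$\mathbb E\exp(2\lambda\hat g(z))\le1+2\lambda^2(n')^{-w}\prod_j\mathbb E\big[Z_j^2\exp(Z_j^2/4)\big].$$
The even moments of $Z_j$ are at most those of a standard Gaussian. Each factor is therefore at most $2^{3/2}<3$, and the right side is at most $1+2\psi$. □

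*Proof of Theorem 1.* A *description* is a triple $a=(i,\sigma,e)$ with $1\le i\le Q$, $\sigma\in\mathcal B$ and $e\in\mathcal X$. It denotes the document $y_a:=\sigma ex_i$. Define the following functions of $X$:
$$S_{a,j}:=\sum_{i'\le j,\ i'\ne i}\hat g(x_{i'}y_a),\qquad G_a:=\max_{0\le j\le Q}\exp(\lambda S_{a,j}-j\psi),$$
$$\omega_a:=\exp\Big(-\frac i{N+1}-L|e|\Big)\,G_a .$$

*The total weight is small.* Given $x_i$, the vectors $x_{i'}y_a$ with $i'\ne i$ are independent and uniform. By Lemma 3, $\exp(2\lambda S_{a,j}-2j\psi)$ is then a supermartingale in $j$. Ville's inequality yields $\Pr[G_a\ge z]\le z^{-2}$, so $\mathbb EG_a\le2$. Consequently
$$\mathbb E\sum_a\omega_a\le2(N+1)\,4^w\big(1+\exp(-L)\big)^n. \tag{2}$$

*The output has a description of large weight.* Let $\mathcal E$ be the event that $X$ is not spread. By Hoeffding's inequality, $\Pr[\mathcal E]\le wQ^2\exp(-n'\iota^2/2)$. Since $L\le\ln n$ and $Q\le n^c$, this gives $\lambda Q\Pr[\mathcal E]\le1$.

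If $X$ is spread and $\tau\ge1$, let $A=(i,\sigma,e)$ be the description of $y$ from Lemma 2. Otherwise take $i=1$, $\sigma=(1,\dots,1)$ and $e=x_1y$. In all cases $y_A=y$ and $i\le\tau+1$, and
$$F\le1-\frac{|e|}{2n}+S_{A,\tau}+Q\,\mathbf 1_{\mathcal E}.$$
As $L=\lambda/(2n)$, it follows that
$$\ln\omega_A\ge-\frac{\tau+1}{N+1}+\lambda\big(F-1-Q\,\mathbf 1_{\mathcal E}\big)-\tau\psi .$$
Taking expectations,
$$\mathbb E\ln\omega_A\ge-2-\lambda\Gamma-N\psi. \tag{3}$$

*Comparing the two bounds.* For any probability vector $(\pi_a)$, Jensen's inequality gives $\sum_a\pi_a\ln(\omega_a/\pi_a)\le\ln\sum_a\omega_a$. Apply this to the distribution of $A$ given $X$, and average over $X$:
$$(\ln2)\,H(A\mid X)+\mathbb E\ln\omega_A\le\ln\mathbb E\sum_a\omega_a .$$
Since $A$ and $X$ determine $y$, inequalities (2) and (3) yield
$$(\ln2)\,H(y\mid X)\le\ln(N+1)+\ln(2\cdot4^w)+2+n\exp(-L)+N\psi+\lambda\Gamma .$$
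The bound on $\psi$ and $2/\ln2<3$ complete the proof. □

**A Positive Result.** The exponent in Theorem 1 is the right one, even for the larger class $\mathcal J_{w,q}$. Algorithm 1 makes no attempt to find the relevant variables. It produces $y$ bit by bit, using the unbiasedness of least-squares regression. All bits can share the same samples, because each step uses a coordinate that has not been examined before.

Let $\Phi_a(z)$ be the vector of all products of at most $w-1$ distinct entries among $z_1,\dots,z_{a-1}$, including the empty product. Its dimension is at most $d:=n^{w-1}$.

```
Input:  u ∈ {−1,1}^n; samples x_1,…,x_N
Output: document y
1  for a ← 1 to n do
2  |  V ← Σ_i Φ_a(x_i) Φ_a(x_i)^T;
3  |  if V ⪰ (N/2q)·I then m̂ ← Σ_i x_{i,a} · Φ_a(x_i)^T V^{-1} Φ_a(y);
4  |  else m̂ ← 0;
5  |  draw ξ_a uniformly from [0,1];
6  |  if ξ_a < |m̂| then y_a ← sign(m̂) else y_a ← u_a;
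7  end
```

**Algorithm 1.** `Embed`$(u,x_1,\dots,x_N)$

**Lemma 4.** *Let $0<\gamma\le1/(q+1)$ be constant and $2^{-n}\le\theta\le1/2$. With $N=O(n^{w-1}\log(n/\theta))$ samples from any $D\in\mathcal J_{w,q}$, Algorithm 1 runs in polynomial time and has the following properties.*

*(a) For uniform $u$, the distribution of $y$ is within distance $\theta$ of $D$.*

*(b) For every $u$, the output differs from $u$ in at most $w+2\gamma n$ positions, except with probability $\theta+e^{-2\gamma^2n}$.*

*Proof.* Let $J$ be the set of relevant coordinates of $D$. Let $m_a(z)$ be the mean of coordinate $a$ under $D$, given that the earlier coordinates agree with $z$. For $a\notin J$ it is 0. For $a\in J$ it depends on at most $w-1$ coordinates. In both cases $m_a$ is a linear function of $\Phi_a$, and $|m_a|\le(q-1)/(q+1)\le1-\gamma$.

Since $D\ge U/q$ pointwise, $\mathbb EV\succeq(N/q)I$. By the matrix Chernoff bound, the test in line 3 fails with probability at most $d\,e^{-N/(8qd)}$.

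Condition on the first $a-1$ coordinates of $y$ and of all samples, and suppose the test succeeds. The bits $x_{i,a}$ are then independent with means $m_a(x_i)$. The coefficients $v_i:=\Phi_a(x_i)^TV^{-1}\Phi_a(y)$ are fixed, and they satisfy
$$\sum_iv_i\Phi_a(x_i)=\Phi_a(y),\qquad\sum_iv_i^2=\Phi_a(y)^TV^{-1}\Phi_a(y)\le\frac{2qd}N .$$
Thus $\mathbb E\hat m=m_a(y)$ and $|\hat m|\le\sqrt{2qd}$. Hoeffding's inequality gives
$$\Pr\big[|\hat m-m_a(y)|>\gamma\big]\le2e^{-\gamma^2N/(4qd)} .$$
Clipping $\hat m$ to $[-1,1]$ therefore changes its mean by at most $2\sqrt{2qd}\,e^{-\gamma^2N/(4qd)}$. Choose the constant in $N$ so that all three error terms are at most $\theta/(4n)$.

For uniform $u_a$, line 6 gives $y_a$ the clipped value of $\hat m$ as its mean. Hence
$$\mathbb E\,\big|\mathbb E[y_a\mid y_1,\dots,y_{a-1}]-m_a(y)\big|\le\frac{\theta}{2n}.$$
Summing over $a$ proves (a).

For (b), except with probability $\theta/4$ we have $|\hat m|\le\gamma$ at all steps $a\notin J$. At such a step, $y_a\ne u_a$ requires $\xi_a<\gamma$. This happens more than $2\gamma n$ times with probability at most $e^{-2\gamma^2n}$. Both estimates leave room for drawing the $\xi_a$ with $3n$ bits of precision. □

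## 4 Generating Documents for Steganography

We use the model of [7,9]. A *channel* $\mathcal C$ assigns a distribution $\mathcal C_h$ on $\mathcal X$ to each *history* $h\in\mathcal X^*$. It is a *$\mathcal D$-channel* if every $\mathcal C_h$ lies in the class $\mathcal D$, and *memoryless* if $\mathcal C_h$ does not depend on $h$. The channel that is always uniform is denoted $\mathcal U$.

A *stegosystem* $\mathcal S$ consists of a randomized encoder and decoder, which share a random key $K$ and keep no state between calls. The encoder receives a history and a message $\mu$ of $\ell b$ bits. It may request at most $Q=\ell N$ channel samples, for histories of its choice, and it returns $\ell$ documents. We call $b\le n$ the *rate* and $N$ the number of *samples per document*. The *unreliability* $\mathrm{UnRel}_{\mathcal S,\mathcal C}$ is the probability that the decoder fails to recover $\mu$, maximized over histories and messages.

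A *warden* $W$ can sample the channel and can submit pairs $(h,\mu)$ as *challenge queries*. Either all challenges are answered by the encoder under one random key, or all are answered by $\ell$ consecutive channel documents following $h$. The *advantage* $\mathrm{Adv}_{\mathcal S,\mathcal C}(W)$ is the absolute difference between the probabilities that $W$ outputs 1 in the two cases. The *insecurity* for a family of channels and wardens is the supremum of the advantage.

**The Lower Bound.** The following theorem places no restriction on the key length or on the running times of encoder and decoder.

**Theorem 2.** *Let $\mathcal S$ be a stegosystem with $1\le\ell,Q\le n^c$, and let $L\in[1,\ln n]$. There are an $\mathcal M_{w,\,1+2/n^2}$-channel $\mathcal C$ and a polynomial-time warden $W$ with*
$$\mathrm{Adv}_{\mathcal S,\mathcal C}(W)+\mathrm{UnRel}_{\mathcal S,\mathcal U}\ \ge\ 1-\frac{\Lambda_L(N)+2}{b}-\frac3n .$$
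*The warden depends only on the numbers $n,w,\ell,b,Q$.*

*Proof.* Put
$$p_*:=\frac{\Lambda_L(N)+2}b,\qquad m:=\ell n^{w+2},\qquad R:=\lceil10\,nm^2Q/\varepsilon_*\rceil .$$
Both $m$ and $R$ are polynomial in $n$. Let $z_1,\dots,z_R$ be the first $R$ documents in lexicographic order. A history has *address* $(s,t)$ if it begins with $z_s$ and has length $t\le\ell$. A *run from $s$* is a run of the encoder on the history $(z_s)$ with a uniformly random message. We denote its output by $y_1,\dots,y_\ell$.

A *triple* $(s,t,M)$ consists of an address and a transversal monomial. Let $\mathcal C[s,t,M]$ be the channel that equals $D_{M,\alpha_*}$ at address $(s,t)$ and $U$ elsewhere. The triple *exposes* a key $K$ if, in a run from $s$ with key $K$ on this channel,
$$|\mathbb E\chi_M(y_t)-\alpha_*|>\varepsilon_* .$$

*Step 1: reliable keys are exposed.* Let $p(K,s)$ be the probability of correct decoding in a run from $s$ with key $K$ on $\mathcal U$. We claim that $p(K,s)\le p_*$ if no triple $(s,t,M)$ exposes $K$.

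Answer the requests with address $(s,t)$ from a table $X_t$ of $Q$ samples drawn in advance. For each $t$, the map from $X_t$ to $y_t$ is a generator, which simulates the message and all other answers itself. The costs $N_t$ of these generators sum to at most $\ell N$. Each of them satisfies the hypothesis of Lemma 1(a). Theorem 1 therefore gives $H(y_t\mid X_t)\le\Lambda_L(N_t)+1$.

The message is independent of the tables. By Fano's inequality [5], and since $\Lambda_L$ is concave and increasing,
$$p(K,s)\,\ell b-1\le I(\mu;y_1,\dots,y_\ell\mid X_1,\dots,X_\ell)\le\sum_tH(y_t\mid X_t)\le\ell\big(\Lambda_L(N)+1\big).$$
This proves the claim.

Call $K$ *vulnerable* if $p(K,s)>p_*$ for at least $R/n$ values of $s$. Averaging $p(K,s)$ over $K$ and $s$ shows
$$\Pr[K\text{ is vulnerable}]\ge1-\mathrm{UnRel}_{\mathcal S,\mathcal U}-p_*-1/n. \tag{4}$$

*Step 2: one channel works for almost all vulnerable keys.* Draw $m$ triples $(s_j,t_j,M_j)$ independently and uniformly. If the $s_j$ are distinct, let $\mathcal C$ equal $D_{M_j,\alpha_*}$ at address $(s_j,t_j)$ for each $j$, and $U$ elsewhere. Otherwise let $\mathcal C=\mathcal U$.

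Fix a vulnerable key $K$. Consider a run from $s_j$ with key $K$ on $\mathcal C[s_j,t_j,M_j]$. Let $\pi_j$ be the probability that it requests a sample for a history beginning with some $z_{s_i}$, $i\ne j$. We bound three bad events.

- Two of the $s_j$ coincide with probability at most $m^2/R\le0.1/n$.
- By Step 1, each triple exposes $K$ with probability at least $1/(\ell n^{w+1})$. So none does with probability at most $e^{-n}$.
- The run defining $\pi_j$ is independent of the other $s_i$, so $\mathbb E\pi_j\le mQ/R$. Hence some $\pi_j$ exceeds $\varepsilon_*/4$ with probability at most $4m^2Q/(R\varepsilon_*)\le0.4/n$.

With probability at least $1-1/n$ none of these occurs. In that case let $j$ index an exposing triple. Runs from $s_j$ on $\mathcal C$ and on $\mathcal C[s_j,t_j,M_j]$ can be coupled to agree except with probability $\pi_j$. Thus on $\mathcal C$ we have
$$|\mathbb E\chi_{M_j}(y_{t_j})-\alpha_*|>\varepsilon_*-2\pi_j\ge\varepsilon_*/2 .$$
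For genuine documents following $z_{s_j}$, the corresponding mean is exactly $\alpha_*$.

By averaging, we can fix $\mathcal C$ so that the following holds with probability at least $\Pr[K\text{ is vulnerable}]-1/n$ over the key. For some triple $(s,t,M)$, the means of $\chi_M$ on the $t$-th stegodocument and on the $t$-th genuine document after $z_s$ differ by more than $\varepsilon_*/2$.

*Step 3: the warden.* For every $s\le R$, the warden makes $\lceil128n/\varepsilon_*^2\rceil$ challenge queries with history $(z_s)$ and independent random messages. He also draws equally many genuine sequences following $z_s$. For every triple he compares the two empirical means of $\chi_M$ at position $t$. He outputs 1 if some pair differs by more than $\varepsilon_*/4$.

For each fixed key, and also for genuine challenge answers, Hoeffding's inequality shows that all empirical means are accurate within $\varepsilon_*/8$, except with probability $4R\ell n^we^{-n}\le1/(2n)$. The advantage is therefore at least $\Pr[K\text{ is vulnerable}]-2/n$. Now apply (4). □

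**Corollary 1.** *Let $\mathcal S$ be a stegosystem for $\mathcal M_{w,q}$-channels with polynomially bounded $\ell$ and $N$. Suppose its unreliability and its insecurity against each polynomial-time warden sum to at most $\varepsilon$ for large $n$.*

*(a) If $\varepsilon\le1/2$, then $b=O(\log n+N\log^2n/n^{w-2})$. Moreover, $b=\Omega(n)$ implies $N=\Omega(n^{w-1})$.*

*(b) If $\varepsilon\le1/n$ and $N\le n^{w-2}/\log^2n$, then $b\le\log(N+1)+O(1)$.*

*(c) If $\varepsilon\le1/n$ holds for the $q$-bounded mixtures with monomials of arbitrary length, then $b\le\log(N+1)+O(1)$ for every polynomially bounded $N$.*

*Proof.* In (a), Theorem 2 gives $b\le3(\Lambda_L(N)+2)$. Take $L=\ln n$ for the first statement and a sufficiently large constant $L$ for the second. In (b), it gives $b(1-4/n)\le\Lambda_{\ln n}(N)+2$, and $b\le n$. For (c), apply (b) with a constant $w$ large enough that $N\le n^{w-3}$. □

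Part (c) shows that, beyond logarithmic rate, Theorem 3 of [7] has no counterpart for $q$-bounded channels with any constant $q>1$.

**Matching Stegosystems.** Fix a constant $\eta\in(0,1)$. Concatenated codes [8] provide a constant $0<\gamma\le1/(q+1)$ and an encoding $\mathrm{Enc}$ of $\lfloor\eta n\rfloor$ bits into $\mathcal X$ that can be computed, and decoded from $3\gamma n$ errors, in polynomial time.

**Theorem 3.** *Assume pseudorandom functions that are secure against polynomial-time adversaries with access to the channel. Let $1\le\ell'<\ell\le n^c$. There is a polynomial-time stegosystem for $\mathcal J_{w,q}$-channels that hides $\ell'\lfloor\eta n\rfloor$ bits in $\ell$ documents using $\ell+O(\ell'n^{w-1}\log^2n)$ samples in total. Its unreliability and the advantage of every polynomial-time warden are negligible.*

*Proof.* Let $f_K$ be a pseudorandom function with values in $\mathcal X$, and put $\theta:=2^{-\log^2n}$. The first document $y_1$ is a genuine sample and serves as a nonce. For $t=2,\dots,\ell'+1$, encode the next message block $\mu_t$ by running Algorithm 1 on
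$$u=\mathrm{Enc}(\mu_t)\,f_K(y_1,t),$$
with fresh samples for the current history. The remaining documents are genuine samples.

The receiver decodes $y_t\,f_K(y_1,t)$. By Lemma 4(b), the unreliability is at most $\ell(\theta+e^{-2\gamma^2n})$.

For security, replace $f_K$ by a random function. This changes the advantage negligibly. In $\zeta$ challenge queries a nonce repeats with probability at most $\zeta^2q2^{-n}$. Until then, every $u$ is uniform and independent of the past. By Lemma 4(a), the advantage is at most $\zeta^2q2^{-n}+\zeta\ell\theta$. □

Varying $\ell'/\ell$ matches Corollary 1(a) up to logarithmic factors for all rates from $\log^2n$ to any constant fraction of $n$ below 1.

Finally, we determine what can be gained by tolerating a noticeable insecurity. For $2^{-n}\le\varepsilon\le1/4$, let $N^*(\varepsilon)$ be the least positive sample budget that allows hiding $\lfloor\eta n\rfloor$ bits in a single document on $\mathcal M_{w,q}$-channels. Here we require unreliability at most $1/2$, and insecurity at most $\varepsilon$ against wardens making one challenge query.

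**Theorem 4.** *Without any computational assumption,*
$$\Omega\Big(\min\Big\{n^{w-1},\ \frac{\varepsilon^{-2}}{\log^4(1/\varepsilon)}\Big\}\Big)\le N^*(\varepsilon)\le O\Big(\min\{n^{w-1},\varepsilon^{-2}\}\,\log\frac n\varepsilon\Big).$$
*The lower bound holds even if only memoryless channels are allowed.*

*Proof.* For the lower bound, consider an encoder with budget $Q$. We may assume $Q\le n^{w-1}$. On memoryless channels, the encoder with a random key and a random message is a generator. By Fano's inequality,
$$H(y\mid X)\ge I(\mu;y\mid X,K)\ge\lfloor\eta n\rfloor/2-1 .$$
Put $\alpha_0:=\min\{(q-1)2^{-w-1},\,2^{-w/2-1}\}/\sqrt Q$. Then $D_{M,\alpha}\in\mathcal M_{w,q}$ for all transversal $M$ and all $\alpha\le\alpha_0$. The warden that submits a random message and tests whether $\chi_M(y)=1$ has advantage $|\mathrm{bias}(M,\alpha)|/2$. Lemma 1(b), applied with $2\varepsilon$, gives
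$$\Gamma=O\big(\varepsilon\sqrt Q\log^2(1/\varepsilon)\big).$$
Choose a constant $L\ge1$ with $c_we^{-L}\le\eta/4$. Theorem 1 yields
$$\eta n/4-O(\log n)\le O(Q/n^{w-2})+O(n\Gamma).$$
Hence $Q=\Omega(n^{w-1})$ or $\Gamma=\Omega(1)$, which proves the lower bound.

For the upper bound, use a uniform key $K\in\mathcal X$ as a one-time pad and put $u=\mathrm{Enc}(\mu)K$. Algorithm 1 with $\theta=\varepsilon$ needs $O(n^{w-1}\log(n/\varepsilon))$ samples.

Alternatively, learn a hypothesis $D'$ by Proposition 1, with accuracy and failure probability $\varepsilon/2$. Then execute lines 5 and 6 for each coordinate, with the exact conditional mean under $D'$ in place of $\hat m$. The output has distribution $D'$. If learning succeeds, it differs from $u$ in at most $w$ positions. This needs $O(\varepsilon^{-2}\log(n/\varepsilon))$ samples. □

## 5 Conclusions

Learning $k$-term DNF formulas extends from uniform to $q$-bounded distributions, but secure steganography at a superlogarithmic rate does not. The obstacle persists when the distribution is efficiently and properly learnable and Warden has only sample access to it. A learner may concentrate on the few variables that appear relevant. A secure encoder has to be nearly unbiased for all monomials at once, including those too light to be detected. For monomials of constant length $w\ge3$, this costs $\tilde\Omega(n^{w-2})$ samples for each bit beyond a logarithmic number per document. Theorem 4 shows that, for a single document and up to logarithmic factors, learning followed by embedding is optimal for insecurity above $n^{-(w-1)/2}$.

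The logarithmic gaps between our upper and lower bounds remain open. So does the case $w=2$, where the cubic estimate (1) fails. It would also be interesting to characterize the classes of distributions that admit nearly unbiased generators with large fresh entropy.
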